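# The Price of Fast Last-Mile Delivery: Tight Bounds on Total Travel Time for Equal-Capacity Couriers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Route planners for last-mile delivery keep the makespan and the total latency small, while the platform pays for the total travel time. We ask how much total travel time these two objectives can force it to give up. We consider $n$ requests known in advance, a general metric, no transfers, and couriers with arbitrary initial locations and a common capacity that holds at most $\lambda$ requests.

Suppose an objective may exceed its optimum by a sufficiently large constant factor. Then the worst-case factor lost in total travel time is $\Theta(\sqrt\lambda)$ for the makespan and $\Theta(\sqrt\lambda+\min\{\lambda,\log n\})$ for the total latency. For the $\ell_p$ norm of the latencies with fixed $1<p<\infty$, it is $\Theta(\sqrt\lambda+\min\{\lambda,\log\log n\})$. These bounds concern the existence of plans.

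In polynomial time, we convert any plan into one that delays each request by at most a constant factor and approximates the minimum total travel time within $O(\sqrt{\lambda\min\{\lambda,\log n\}})$. This is best possible when $\lambda=O(\log n)$. It also improves the ratio $O(\sqrt\lambda\log n)$ published for total travel time alone.

## 1. INTRODUCTION

In last-mile delivery (LMD), couriers carry goods from origins to destinations, and three parties judge the routes. Couriers want a short *makespan*, requesters want a low *total latency*, and the platform wants a small *total travel time*. Zeng, Tong and Chen [1] proposed planning for the first two objectives at once. They checked the effect on the third experimentally: their routes were on average 2.5% longer in total than those of a heuristic designed for total travel time. We ask for the worst case behind this measurement: *how much extra travel can fast delivery require?* Earlier work leaves two limitations.

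**Limitation 1.** The size of the conflict is unknown. When requests are single points, makespan and total length can be approximated together within constants [8]. Requests that must be carried behave differently, because sharing a vehicle saves travel but causes delay.

**Limitation 2.** The guarantees for total travel time [2, 3, 4, 5, 6] say nothing about latency. They permit one courier to do all the work, and they give no way to shorten a plan that is already fast.

To address *Limitation 1*, we define the price of an objective and determine its order. To address *Limitation 2*, we design a framework that reduces the travel time of a given plan while preserving every latency up to a constant factor.

For couriers of equal capacity who can hold at most $\lambda$ requests, our contributions are as follows.

- We prove matching upper and lower bounds on the price of keeping the makespan, the total latency, or a fixed $\ell_p$ norm within a large constant of its optimum. The capacity term and the term depending on $n$ add rather than multiply.
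- We reduce the problem to a subproblem without couriers, called *trip cover*, losing only constants.
- We give a polynomial-time conversion with ratio $O(\sqrt{\lambda\min\{\lambda,\log n\}})$ for total travel time. It adds this third guarantee to any LMD algorithm.

The results are theoretical, and the constants are large and not optimized. Sec. 2 states the problem and Sec. 3 reviews related work. Sec. 4 presents the framework and Sec. 5 solves its subproblem. Sec. 6 proves the lower bounds and Sec. 7 concludes.

## 2. PROBLEM STATEMENT

### 2.1 Preliminaries

We use the model of [1] with equal capacities, on a symmetric metric $(V,\mathsf d)$. Logarithms have base 2, and $n\ge4$.

**Definition 1 (Requests and Couriers).** *Each courier $w$ has an initial location $o_w$ and capacity $c$. Each of the $n$ requests $r$ has an origin $o_r$, a destination $d_r$ and a weight $0<c_r\le c$. Its length is $|r|=\mathsf d(o_r,d_r)$. The load $\lambda$ is the largest number of requests whose total weight is at most $c$.*

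For unit weights and integer $c$, we have $\lambda=\min\{c,n\}$.

**Definition 2 (Plan).** *A plan $P$ assigns each request to one courier and gives each courier a route. The route starts at $o_w$ at time 0, carries each assigned request from its origin to its destination without unloading it, respects the capacity, and ends at its last delivery.*

The latency $e_r(P)\ge|r|$ is the delivery time of $r$. The total latency is $\|e(P)\|_1$ and the makespan is $\|e(P)\|_\infty$. We write $\mathrm{TT}(P)$ for the sum of the route lengths and $\mathrm{TT}^*$ for its minimum. By the triangle inequality, deleting requests from a route keeps it feasible and delays nobody.

### 2.2 Problem Definition

**Definition 3 (Price).** *Fix $p\in[1,\infty]$ and $\beta\ge1$. A plan is acceptable if $\|e(P)\|_p$ is at most $\beta$ times its minimum. The price of an instance with $\mathrm{TT}^*>0$ is the least value of $\mathrm{TT}(P)/\mathrm{TT}^*$ over acceptable plans. $\mathrm{PR}_{p,\beta}(\lambda,n)$ is the supremum of the price over instances with $n$ requests and load $\lambda$.*

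**Example 1.** *Take a star with unit edges, three origin leaves and three destination leaves. There is one unit-weight request for each origin-destination pair, and nine couriers of capacity 9 at the center. Using one courier gives makespan 11, total latency 81 and total travel time 11. Using all nine gives 3, 27 and 27.*

**Main Results.**

**Theorem 1.** *Fix $p\in[1,\infty]$ and $\beta\ge4000$. For $1\le\lambda\le n$,*

$$
\mathrm{PR}_{p,\beta}(\lambda,n)=
\begin{cases}
\Theta(\sqrt\lambda+\min\{\lambda,\log n\}) & p=1,\\
\Theta(\sqrt\lambda+\min\{\lambda,\log\log n\}) & 1<p<\infty,\\
\Theta(\sqrt\lambda) & p=\infty.
\end{cases}
$$

*The hidden constants depend only on $p$ and $\beta$. The lower bounds hold for every fixed $\beta\ge1$, with unit weights.*

**Theorem 2.** *Let $P$ be any plan.*

1. *There is a plan $P'$ with $e_r(P')\le1840\,e_r(P)$ for all $r$ and $\mathrm{TT}(P')=O(\sqrt\lambda+\min\{\lambda,\log n\})\,\mathrm{TT}^*$.*
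2. *A plan $P'$ with $e_r(P')\le368\,e_r(P)$ for all $r$ and $\mathrm{TT}(P')=O(\sqrt{\lambda\min\{\lambda,\log n\}})\,\mathrm{TT}^*$ can be computed from $P$ in deterministic polynomial time.*

## 3. RELATED WORK

**(1) Single Objectives.** Minimizing total travel time is the non-preemptive dial-a-ride problem. Carrying one request at a time gives ratio $O(\lambda)$. The algorithm of Charikar and Raghavachari [2], with optimal tree embeddings, gives $O(\sqrt\lambda\log n)$ for one courier. Luo et al. [4] and Zhao and Xiao [5] obtain that ratio for a fleet. Other bounds, such as $O(\sqrt{n/\lambda})$ [5] and, for one courier, $\tilde O(|V|^{1/4})$ [6], are better for very large capacities and are incomparable with ours. Das et al. [11] approximate total latency for unit capacity. Gørtz et al. [7] approximate makespan when transfers are allowed.

**(2) Simultaneous Objectives.** Stein and Wein [9] combine makespan and total completion time by switching between two schedules. Kaul et al. [8] approximate all monotone symmetric norms of the tree sizes in a multi-depot tree cover. Their requests are points, and their norms do not measure latencies. Delay and length are balanced for a common source in [7, 12]. We know of no earlier tight bound for the trade-off in Definition 3.

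**(3) Techniques.** Doubling a travel budget goes back to Blum et al. [10] and also drives the framework of [1], whose guarantees our proofs do not use. Grouping requests that are on board at a common time follows Gupta et al. [3]. Shifted dyadic grids, and summing a curve's deviation from straightness over scales, come from the analyst's traveling salesman theorem [13, 14]. Our polynomial-time cover partitions tours in the request metric of Zhao and Xiao [5]. We add a rule that bounds the delay and sharpen the analysis. Stars like the one in Sec. 6.1 were used in [7] to measure the value of transfers.

## 4. FRAMEWORK FOR REDUCING TRAVEL TIME

### 4.1 Basic Idea

We lay out a cheap way of serving all requests along line segments called *backbones*. In a round with budget $\delta$, a courier may follow the fast plan only if he also serves a new backbone interval of length $\Theta(\delta)$. The backbones then pay for all travel. If he has urgent work, either such an interval is available nearby, or somebody else is already responsible for that work.

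The backbones are built from the following object.

**Definition 4 (Trip Cover).** *A trip $\tau$ is a sequence of pickups and deliveries that serves a set of requests within capacity $c$. It has a first stop $a_\tau$ and a length $\mathrm{len}(\tau)$, and is not tied to a courier. A trip cover partitions the requests into trips. Its cost $\Psi$ is the sum of their lengths. Given targets $t_r$, it is $\sigma$-timely if $\mathrm{len}(\tau)\le\sigma t_r$ whenever $r\in\tau$.*

### 4.2 Framework Details

The input is a plan $P$, targets $t_r\ge e_r(P)$, and a $\sigma$-timely cover with $\sigma\ge1$.

**Backbones.** Compute a minimum spanning forest on the couriers and the points $a_\tau$, with exactly one courier in each tree. Its weight is at most $\mathrm{TT}^*$, since an optimal plan visits every origin.

Attach to each $a_\tau$ a pendant edge of length $\mathrm{len}(\tau)$. Walk around the tree of $w$ from $o_w$, using each edge twice, and view this walk as a segment $[0,B_w]$, the backbone of $w$. *Mark* each trip at the position where its pendant tip is visited. Then

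$$\sum_w B_w\le2(\mathrm{TT}^*+\Psi).\tag{1}$$

If distinct trips $\tau,\tau'$ are marked at $x,x'$ on one backbone, then

$$\mathrm{len}(\tau)+\mathsf d(a_\tau,a_{\tau'})+\mathrm{len}(\tau')\le|x-x'|.\tag{2}$$

Requests with $t_r=0$, and trips on backbones of length 0, lie entirely at initial locations. We serve them at time 0, and stop if nothing else remains.

**Claims.** Couriers claim closed backbone intervals. A *gap* is a maximal unclaimed interval, and each gap has a courier as its *guardian*. Given a point $x$ in the closure of a gap $G$, the operation Claim$(w,G,x)$ works as follows.

- If $|G|\le\delta$, then $w$ claims all of $G$.
- Otherwise $w$ claims an interval of length $\delta$ in the closure of $G$ that contains $x$. He also claims each leftover piece of $G$ that is shorter than $\delta$.
- A remaining left piece keeps its guardian. A remaining right piece gets guardian $w$.

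**Tours.** A request is *due for* $w$ if $P$ assigns it to $w$ and $t_r\le\delta$. The *errand* of $w$ follows his route in $P$, restricted to his due requests. The *sweep* of a claim performs the trips marked in it from left to right, returning to $a_\tau$ after each trip $\tau$. Both tours start and end at $o_w$.

```
Algorithm 1: General Framework
1  make each backbone of positive length a gap, guarded by its own courier
2  δ ← least positive value among the targets and backbone lengths
3  loop
4      foreach gap G present at the start of this round do
           Claim(guardian of G, G, left end of G)
5      foreach courier w with no claim in this round do
6          if the trip of a request due for w is marked at x in a gap G
           then Claim(w, G, x)
7      foreach courier w with a claim in this round do
           append the sweep of that claim and his errand to his route
8      if δ ≥ max t_r then break, else δ ← 2δ
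9  keep one service of each request, from its earliest round;
   delete all other stops
```

**Complexity Analysis.** Each round takes polynomial time. Since $\delta$ doubles, the number of rounds is polynomial in the input length.

### 4.3 Approximation Analysis

**Theorem 3.** *Algo. 1 returns a plan $P'$ with $e_r(P')\le92\sigma t_r$ for all $r$ and $\mathrm{TT}(P')\le92\sigma(\mathrm{TT}^*+\Psi)$.*

The **main idea** is that every claim is long (Lemma 1) and every round is short (Lemma 2).

**Lemma 1.** *In the round with budget $\delta$, each courier makes at most one claim, and its length lies in $[\delta/2,3\delta]$. After the first round, a claim in line 4 starts at the right end of the same courier's claim from the previous round.*

*Proof.* After line 4, every gap is a leftover piece of length at least $\delta$, and line 6 preserves this. So all gaps have length at least half the budget when the next round begins. In the first round, line 2 ensures the same. The length bounds follow from the definition of Claim.

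Suppose each courier guards at most one gap when a round begins. Guardians claim once in line 4, leaving no left piece, and other couriers claim at most once in line 6. After his claim, a courier guards only its right leftover, if there is one. Later claims in the round can only remove this gap or shorten it from the right. Induction completes the proof. □

**Lemma 2.** *A courier travels at most $23\sigma\delta$ in the round with budget $\delta$.*

*Proof.* Put $\mu(w,\tau)=\mathsf d(o_w,a_\tau)+\mathrm{len}(\tau)$. Trace the claims of $w$ backwards, using Lemma 1, to a claim from line 6 or from the first round. Together they form an interval of length at most $3(\delta+\delta/2+\cdots)=6\delta$. There are two cases.

If the earliest of these claims came from line 4, the interval starts at position 0 of his own backbone. Every trip marked in it then has $\mu\le6\delta$.

Otherwise the interval contains the mark of a trip $\tau$ holding a request $r$ due for $w$. For this trip,

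$$\mu(w,\tau)\le\mathsf d(o_w,o_r)+2\,\mathrm{len}(\tau)\le(1+2\sigma)t_r\le3\sigma\delta.$$

By (2), every trip marked in the interval has $\mu\le3\sigma\delta+6\delta\le9\sigma\delta$.

Let $\tau_1,\dots,\tau_k$ be the trips in the current claim. By (2), the sweep takes at most $\mu(w,\tau_1)+3\delta+\mu(w,\tau_k)\le21\sigma\delta$. The errand takes at most $2\delta$, because $P$ delivers all due requests by time $\delta$. □

*Proof of Theorem 3.* Let $t_r>0$, and let $P$ assign $r$ to $w$. The first budget $\delta\ge t_r$ satisfies $\delta<2t_r$. If $w$ makes a claim in this round, his errand serves $r$. If he does not, the mark of the trip of $r$ has been claimed, so a sweep serves $r$ in this round or earlier. By Lemma 2, every courier finishes this round by time $46\sigma\delta<92\sigma t_r$.

Only couriers with claims travel. By Lemmas 1 and 2, each travels at most $46\sigma$ times the length of his claim. Claims have disjoint interiors, so (1) gives the second bound. □

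## 5. ALGORITHMS FOR TRIP COVER

**Theorem 4.** *The following trip covers exist.*

- *(a) A cover with $\mathrm{len}(\tau)\le20|r|$ for all $r\in\tau$, of cost $O(\sqrt\lambda+\min\{\lambda,\log n\})\,\mathrm{TT}^*$.*
- *(b) For any positive $T\ge\max_r|r|$, a cover with $\mathrm{len}(\tau)\le4T$, of cost $O(\sqrt\lambda)\,\mathrm{TT}^*$.*
- *(c) For fixed $1<p<\infty$ and any plan $P$, a cover of cost $O(\sqrt\lambda+\min\{\lambda,\log\log n\})\,\mathrm{TT}^*$ that is 20-timely for some targets $t\ge e(P)$ with $\|t\|_p\le2\|e(P)\|_p$.*
- *(d) A cover with $\mathrm{len}(\tau)\le4|r|$ for all $r\in\tau$, of cost $O(\sqrt{\lambda\min\{\lambda,\log n\}})\,\mathrm{TT}^*$, computable in polynomial time.*

A request *served alone* forms its own trip, of length $|r|$. Secs. 5.1–5.4 prove (a), Sec. 5.5 proves (b) and (c), and Sec. 5.6 proves (d).

### 5.1 Preprocessing

Fix a plan of total travel time $\mathrm{TT}^*$. We treat each of its routes separately and add up the costs. Requests of length 0 are served alone at no cost, so we set them aside.

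Consider a route of length $L>0$. Join the locations by segments and let $\gamma(x)$ be the courier's position at time $x$, constant before 0 and after $L$. Then $\mathsf d_\gamma(x,y):=\mathsf d(\gamma(x),\gamma(y))\le|x-y|$. Request $r$ is on board during an interval $I_r=[u_r,v_r]$, and

$$|r|\le|I_r|,\qquad\sum_r|I_r|\le\lambda L.\tag{3}$$

Choose an integer $N$ with $2^N>3L$. For $\theta\in\{0,2^N/3\}$, the intervals $[\theta+a2^j,\theta+(a+1)2^j]$ with $a,j\in\mathbb Z$ form a *dyadic system*.

**Lemma 3.** *Each request $r$ can be given a window $J(r)\supseteq I_r$ from one of the two systems, with $|J(r)|\le6|I_r|$ and with its midpoint in the interior of $I_r$. If $g_J$ requests have window $J$, then, summing over distinct windows,*

$$\sum_J g_J|J|\le6\lambda L,\qquad\sum_J|J|=O(\min\{\lambda,\log n\})\,L.$$

*Proof.* Take $j$ with $3|I_r|<2^j\le6|I_r|$, so $j\le N$. At length $2^j$, the endpoints of one system are at distance at least $2^j/3$ from those of the other. Hence $I_r$ avoids the endpoints of some system. Let $J(r)$ be the smallest interval of that system containing $I_r$. By minimality, its midpoint is interior to $I_r$.

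The first sum is bounded by (3), and it also gives $\sum|J|\le6\lambda L$. Windows of length at most $L/n$ contribute at most $L$ in total. The other windows have $O(\log n)$ possible lengths. Windows of one length in one system have disjoint interiors and lie in $[-6L,7L]$, so they contribute at most $13L$. □

Requests with the same window are on board together at its midpoint. **Any subset of them therefore fits in one vehicle.**

### 5.2 Basic Idea

We replace the route inside each window by a polygon with about $\sqrt\lambda$ sides. If the polygon is nearly straight, few trips suffice. Many trips are needed only if it often returns close to itself, and then a coarser polygon is much shorter. Over all scales, the route can lose only $L$ in length. So the factor $\sqrt\lambda$ is paid once rather than at every scale.

### 5.3 Construction

Let $q=2^h$ with $h$ an integer and $\sqrt\lambda\le q<2\sqrt\lambda$. Fix a window $J$ of length $\ell$. Its $q+1$ *grid points* cut it into $q$ equal parts, and their images under $\gamma$ form its *polygon*. Let $s(x)$ be the length of the polygon up to grid point $x$.

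**(1) Rounding.** Requests with $|r|\le\ell/q$ are served alone. Any other request has a *class* $D=\ell/2^b$, where $D/2<|r|\le D$ and $0\le b<h$. In particular $\ell/q\le D/2$. Round $u_r$ down to a grid point $x_r$ and $v_r$ up to a grid point $y_r$. Then $\mathsf d_\gamma(x_r,y_r)\le2D$.

**(2) Linking.** Fix a class $D$. *Cell* $i$ consists of the grid points with $\lfloor s(x)/D\rfloor=i$. Its first point $z_i$ satisfies $iD\le s(z_i)<iD+D/2$.

Each request of the class defines a *link* $(i,i')$ between the cells of $x_r$ and $y_r$. Every link satisfies

$$\mathsf d_\gamma(z_i,z_{i'})\le4D,\qquad i\le i_0\le i',\tag{4}$$

where $i_0$ is the cell of the midpoint of $J$. Let $M(J,D)$ be the number of distinct links.

**(3) Batching.** Split the requests of each link into as few batches as possible, each of size at most the integer $qD/\ell$. A batch is picked up in the order of $x_r$ and then delivered in the order of $y_r$.

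Following the polygon through the first cell, with a detour of at most $2\ell/q$ per origin, takes at most $3D$. Moving from the last $x_r$ to the first $y_r$ takes at most $3D$, and so do the deliveries. The trip therefore has length at most $10D\le20|r|$ for each of its requests.

A link with $g$ requests costs at most $10D+10g\ell/q$. By Lemma 3, the whole construction costs at most

$$10\sum_{J,D}D\cdot M(J,D)+60\sqrt\lambda\,L.\tag{5}$$

### 5.4 Approximation Analysis

For $0\le k\le h$, cut $J$ into $2^k$ equal closed *parts of depth $k$*. Define the *excess*

$$E_k(J)=\sum_{\text{parts }[x,y]\text{ of depth }k}\big(s(y)-s(x)-\mathsf d_\gamma(x,y)\big)\ \ge0.$$

The **main idea** is to bound the number of links by the excess (Lemma 4), and then to telescope the excess over all windows (Lemma 5).

**Lemma 4.** *For $D=\ell/2^b$, we have $D\cdot M(J,D)\le324D+144\sum_{k<b}2^kE_k(J)$.*

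*Proof.* A *loop* is a pair of cells $i<i'$ with $i'-i\ge18$ and $\mathsf d_\gamma(z_i,z_{i'})\le8D$. Replacing the polygon between $z_i$ and $z_{i'}$ by a direct step saves at least

$$(i'-i-\tfrac12)D-8D\ \ge\ (i'-i+1)D/2.\tag{6}$$

The *depth* of the loop is the largest $k$ for which one part of depth $k$ contains both $z_i$ and $z_{i'}$. It is less than $b$, because $z_{i'}-z_i\ge s(z_{i'})-s(z_i)>D$. The *rank* of a cell is the largest depth of a loop having it as an end, or $-1$ if there is none.

*Claim 1: for $k\ge0$, at most $4E_k(J)/D$ cells have rank at least $k$.*

Cover these cells by a minimal family of ranges $[i,i']$ of loops of depth at least $k$, and sort the ranges by left end. By minimality, the odd-numbered ranges are pairwise disjoint, and so are the even-numbered ones. One of these two families covers at least half of the cells in question.

Shortcut all loops of that family. Each lies inside a part of depth $k$, so the total saving is at most $E_k(J)$. By (6), it is at least $D/2$ per covered cell. This proves the claim.

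*Claim 2: for $0\le k<b$, a cell is linked to at most $18\cdot2^{k+1}$ cells of rank at most $k$.*

Otherwise 19 such cells have their first points in one part of depth $k+1$. By (4), the first and last of these points are within distance $8D$. Their cells form a loop of depth at least $k+1$, contradicting their rank.

Now consider a link whose cells both have rank $-1$. It is not a loop, so (4) gives $i'-i\le17$ and $i\le i_0\le i'$. There are at most $18^2=324$ such links. Charge every other link to its cell of larger rank. By the two claims, cells of rank $k$ receive at most $144\cdot2^kE_k(J)/D$ charges in total. □

**Lemma 5.** *Take any subset of the requests of the route, and let $\mathcal J$ be their set of windows. On this subset, the construction costs $O(\sqrt\lambda L+\sum_{J\in\mathcal J}|J|)$.*

*Proof.* Summing Lemma 4 over $0\le b<h$ gives

$$\sum_D D\cdot M(J,D)\le648|J|+144\sum_{k<h}(h-k)2^kE_k(J).$$

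Fix one dyadic system and put

$$\Lambda_j=\sum_{a\in\mathbb Z}\mathsf d_\gamma\big(\theta+a2^j,\ \theta+(a+1)2^j\big)\in[0,L].$$

The sum of $E_k(J)$ over *all* intervals of length $2^j$ in this system equals $\Lambda_{j-h}-\Lambda_{j-k}$. Over any finite range of $j$, these differences telescope to at most $(h-k)L$. Since excesses are nonnegative and there are two systems, $\sum_{J\in\mathcal J}E_k(J)\le2(h-k)L$. Finally,

$$\sum_{k<h}(h-k)^22^k\le q\sum_{a\ge1}a^22^{-a}=6q.$$

Substituting into (5) proves the lemma. □

Lemmas 3 and 5 prove Theorem 4(a).

### 5.5 Makespan and Other Norms

*Proof of Theorem 4(b).* Serve alone the requests with $|I_r|\ge\sqrt\lambda\,T$. For them $|r|\le|I_r|/\sqrt\lambda$, so by (3) they cost at most $\sqrt\lambda L$.

Cut time into blocks $[aT,(a+1)T)$. Group the other requests by their pickup block and delivery block. The route restricted to one group is a trip. If the two blocks coincide, its length is at most $T$. Otherwise its pickups and its deliveries take at most $T$ each, and the step from the last pickup $o_r$ to the first delivery takes at most $|r|+T$. So its length is at most $4T$.

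If $L<T$, there is at most one group, of cost at most $L$. Otherwise there are at most $(2L/T)(\sqrt\lambda+2)$ groups. □

For $p>1$, one long request can pay for delaying the many short requests served during its ride. This lets us merge scales.

*Proof of Theorem 4(c).* Write $e_r=e_r(P)$. Serving everything alone, with $t=e$, costs at most $\lambda\,\mathrm{TT}^*$ by (3). It remains to achieve $O(\sqrt\lambda+\log\log n)L$ per route. We set $t_r=e_r$ unless stated otherwise.

Serve alone the requests with $|r|\le|J(r)|/\sqrt\lambda$, at cost at most $6\sqrt\lambda L$. Among the windows of the remaining requests, call those that are inclusion-maximal in their system *top windows*. In each system they have disjoint interiors, so their total length is at most $26L$. Each top window $U$ is the window of a request $r_U$ with $e_{r_U}\ge|U|/\sqrt\lambda$.

A remaining request has *depth $a$ under $U$* if its window is a part of $U$ of depth $a$. There are at most $\lambda2^a$ such requests. Let $\kappa=(p+1)/(2p)<1$, and choose a positive integer $a_0=O(\log2\lambda)$ with

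$$\lambda\sum_{a>a_0}2^{-a(p-1)/2}\le\lambda^{-p/2}.\tag{7}$$

*Case 1: $a\le a_0$.* These windows have total length at most $26(a_0+1)L$. By Lemma 5, their requests cost $O(\sqrt\lambda L)$.

*Case 2: $a>\max\{a_0,\log n\}$.* Each request has length at most $6L/n$. Serve it alone.

*Case 3: $a_0<a\le\log n$.* Let $a'$ be the largest number of the form $\lceil\kappa^{-i}\rceil$, with integer $i\ge0$, that is at most $a$. Then $a'\ge\kappa a$, and $a'$ takes $O(\log\log n)$ values.

Group the requests by $U$, by $a'$, and by the part of $U$ of depth $a'$ containing their window. The route restricted to one group is a trip of length at most $|U|2^{-a'}$. Each value of $a'$ therefore costs at most $26L$. Set $t_r=\max\{e_r,|U|2^{-a'}\}$.

The resulting cover is 20-timely. By (7), the requests under $U$ increase $\sum t_r^p$ by at most

$$\sum_{a>a_0}\lambda2^a|U|^p2^{-\kappa pa}\le\big(|U|/\sqrt\lambda\big)^p\le e_{r_U}^p.$$

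The requests $r_U$ are distinct, so $\sum t_r^p\le2\sum e_r^p$. □

### 5.6 A Polynomial-Time Cover

The covers above are built from an optimal plan. The next one uses that plan only in its analysis.

**Algorithm Details.** Define $\Delta(r,r')=\mathsf d(o_r,o_{r'})+\mathsf d(d_r,d_{r'})$, and note that $\big||r|-|r'|\big|\le\Delta(r,r')$.

1. Add a root joined to every request $r$ by an edge of length $|r|$. Compute a minimum spanning tree, of weight $H$.
2. Delete the root. List each component in preorder, starting from its neighbor $r_0$ of the root. The resulting paths have total $\Delta$-length at most $2H$.
3. Cut each path greedily into batches. A batch with first request $r$, its *head*, grows while its weight stays at most $c$ and its $\Delta$-length stays at most $|r|/2$.
4. Pick up each batch in order, and then deliver it in order.

*Proof of Theorem 4(d).* Consider a batch with head $r$. Its pickups and deliveries together take at most $|r|/2$, and the step between them takes at most $3|r|/2$. Every member $r'$ has $|r'|\ge|r|/2$. Hence the trip has length at most $2|r|\le4|r'|$.

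We sum $|r|$ over the heads, according to why the batch ended.

- *The path ended.* Then $|r|$ is at most $|r_0|$ plus the length of this path. These heads contribute at most $2H$.
- *The subpath from $r$ to the next head is longer than $|r|/2$.* These subpaths share no edges, so the contribution is at most $4H$.
- *Otherwise the capacity was exceeded.* The batch and the next head weigh more than $c$, and all have length at least $|r|/2$. So $|r|\le\frac2c\sum c_{r'}|r'|$, summed over these requests. Each request is counted at most twice, and $\sum_r c_r|r|\le c\,\mathrm{TT}^*$ by the capacity constraint. The contribution is at most $4\,\mathrm{TT}^*$.

Thus $\Psi=O(H+\mathrm{TT}^*)$, and it remains to bound $H$.

Represent the requests of a window $J$ by the points $(u_r,v_r)\in J\times J$. Their $\Delta$-distances are at most their $\ell_1$ distances. Cut the square into $\lceil\sqrt{g_J}\rceil$ equal strips and visit the points strip by strip, in alternating directions, as in [15]. This path has length at most $(\lceil\sqrt{g_J}\rceil+\sqrt{g_J}+1)|J|$. Joining it to the root costs at most $|J|$, and requests of length 0 join the root for free.

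Summing over the windows of all routes, the Cauchy–Schwarz inequality and Lemma 3 give

$$H=O\Big(\sum_J\sqrt{g_J}\,|J|\Big)=O\Big(\sqrt{\textstyle\sum_J g_J|J|\cdot\sum_J|J|}\Big)=O\big(\sqrt{\lambda\min\{\lambda,\log n\}}\big)\,\mathrm{TT}^*.\qquad\square$$

### 5.7 Completing the Upper Bounds

*Proof of Theorem 2.* Apply Theorem 3 with $t_r=e_r(P)\ge|r|$, using cover (a) with $\sigma=20$ or cover (d) with $\sigma=4$. □

*Proof of the upper bounds in Theorem 1.* Let $P$ minimize $\|e(P)\|_p$. For $p=1$, use Theorem 2(1). For $p=\infty$, apply Theorem 3 to cover (b), with $T$ and all targets equal to the makespan of $P$. For $1<p<\infty$, apply it to cover (c). In every case the norm grows by a factor of at most $92\cdot20\cdot2<4000$. □

**Corollary 1.** *Every instance has one plan that is $O(1)$-approximate for both makespan and total latency, and $O(\sqrt\lambda+\min\{\lambda,\log n\})$-approximate for total travel time.*

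*Proof.* We use the switching idea of [9]. Let $T$ be the optimal makespan. Each courier first serves the requests he delivers by time $T$ in a latency-optimal plan. He returns to $o_w$, and then serves his remaining requests from a makespan-optimal plan. Everything is delivered by time $3T$, and only requests with latency above $T$ are postponed. This plan is 3-approximate for both objectives. Apply Theorem 2(1) to it. □

## 6. LOWER BOUNDS

We prove the lower bounds of Theorem 1 with two families of instances. The larger of their two prices is at least half the sum. Both use unit weights and capacity $\lambda$. To reach exactly $n$ requests, we add requests whose origin and destination are one courier's initial location. These change no optimum.

### 6.1 Impact of the Capacity

**Lemma 6.** *For all $p$, we have $\mathrm{PR}_{p,\beta}(\lambda,n)\ge\lfloor\sqrt\lambda\rfloor/(12\beta)$.*

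*Proof.* Extend Example 1 to $q=\lfloor\sqrt\lambda\rfloor$ origins, $q$ destinations, $q^2$ requests and $q^2$ couriers. One courier can serve everything, so $\mathrm{TT}^*\le4q$. All $q^2$ requests can have latency 3 at once. By Markov's inequality, an acceptable plan delivers at least half of them by time $6\beta$.

Let a courier's route have length $L_w$, and put $t=\min\{L_w,6\beta\}$. By time $6\beta$ he visits at most $t$ leaves. So he completes at most $t^2/4\le\frac32\beta L_w$ of these requests. Summing over couriers gives $\mathrm{TT}\ge q^2/(3\beta)$. □

### 6.2 Impact of the Number of Requests

Let $K\le\lambda$, and take integers $n_1=1,n_2,\dots,n_K$ with $n_j\ge2n_{j-1}$. On the segment $[0,1]$, *level $j$* consists of the requests from $(a-1)/n_j$ to $a/n_j$, for $a=1,\dots,n_j$. Give each request its own courier at its origin. There are fewer than $2n_K$ requests.

One courier moving from 0 to 1 can serve everything, so $\mathrm{TT}^*\le1$. Another plan achieves $e_r=|r|$ for all requests at once. Call a request of level $j$ *punctual* if $j=1$ or $e_r\le1/n_{j-1}$.

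**Lemma 7.** *In every plan $P$, the punctual requests have total length at most $3\,\mathrm{TT}(P)$.*

*Proof.* Consider a route of length $L_w$ that serves a punctual request, and let $j_0$ be the smallest level of such a request. Then $1/n_{j_0}\le L_w$.

Requests of one level occupy segments with disjoint interiors, and the courier must traverse each one he serves. So his punctual requests of level $j_0$ have total length at most $L_w$. Those of a level $j>j_0$ have total length at most $1/n_{j-1}$. Finally, $\sum_{j>j_0}1/n_{j-1}\le2/n_{j_0}\le2L_w$. □

*Proof of the lower bounds in Theorem 1.* Lemma 6 supplies the term $\sqrt\lambda$, which settles $p=\infty$. For finite $p$, we choose the levels so that in every acceptable plan the punctual requests have total length at least $K/2$. By Lemma 7, the price is then at least $K/6$. The price is always at least 1, which covers bounded $n$.

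*Case $p=1$.* Take $n_j=\lceil2\beta\rceil^{j-1}$. The total length of the requests and the optimal total latency both equal $K$. A request that is not punctual has $e_r>2\beta|r|$. In an acceptable plan, such requests therefore have total length at most $K/2$. The condition $2n_K\le n$ permits $K=\Omega(\min\{\lambda,\log n\})$.

*Case $1<p<\infty$.* The minimum of $\sum e_r^p$ is $\sum_j n_j^{1-p}\le C$, where $C=1/(1-2^{1-p})$. Take $n_j=\lceil2C(\beta n_{j-1})^p\rceil$. An acceptable plan has $\sum e_r^p\le C\beta^p$. So at most $C(\beta n_{j-1})^p\le n_j/2$ requests of level $j$ are not punctual.

Since $\log n_j\le p\log n_{j-1}+O(1)$, we have $\log n_K=O(p^K)$. This permits $K=\Omega(\min\{\lambda,\log\log n\})$. □

### 6.3 Discussions

**(1) Optimality of the conversion.** Applied to a latency-optimal plan, any conversion with constant delay must obey the lower bound for $p=1$. So the ratio in Theorem 2(2) has optimal order when $\lambda=O(\log n)$, even against unlimited computation. This includes the constant capacities assumed in [1]. For all $\lambda$, it is within a factor $O(\sqrt{\log n})$ of optimal.

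**(2) Unequal capacities.** The square root depends on the capacities being equal. Suppose they differ, every request fits every courier, and $\lambda$ is the load of the largest courier. Theorem 3 still applies to requests served alone, so the price is $O(\lambda)$ for $\beta\ge92$.

This is tight for every $p$ once $n\ge N\lambda$, where $N=\lceil8\beta\rceil$. Take $N\lambda$ identical requests of weight and length 1. At their origin, place one courier of capacity $\lambda$ and $N\lambda$ couriers of capacity 1. Then $\mathrm{TT}^*\le2N$. An acceptable plan delivers half of these requests by time $2\beta$, and the large courier delivers at most $2\beta\lambda\le N\lambda/4$ by then. The small couriers therefore travel at least $N\lambda/4$, and the price is at least $\lambda/8$.

## 7. CONCLUSION

For couriers of equal capacity, we determined the order of the total travel time needed to keep the makespan, the total latency, or a fixed $\ell_p$ norm of the latencies within a large constant of its optimum. All three pay $\sqrt\lambda$. Total latency pays a further $\min\{\lambda,\log n\}$, and the intermediate norms pay a further $\min\{\lambda,\log\log n\}$. We also gave a polynomial-time conversion that adds a total travel time guarantee to any plan. Two questions remain open: the price when $\beta$ is close to 1, and whether the bound of Theorem 2(1) can be reached in polynomial time for $\lambda\gg\log n$.
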